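\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A Nyquist Principle for Internal and Boundary Controls of the Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We ask for which sets $E\subset(0,T)$ impulses applied at instants of $E$ can bring the heat equation to every state that integrable controls reach at time $T$. The answer is expressed by the lower Beurling density $D(E)$ of $\{1/(T-t):t\in E\}$. For internal control on a smooth set compactly contained in a smooth bounded domain, the necessary and sufficient condition is $D(E)>0$. For control on the whole boundary of a ball of radius $L$, in any dimension, it is $D(E)>L^2/2\pi$. For boundary control of other smooth bounded domains we bound the required density from above and below. The same constant gives a converse of the bang-bang principle for a rod of length $L$ controlled at one end, and for radial control of the ball: starting from rest, the bang-bang control that switches at the times $T-c/k$ is time optimal if $c<L^2/2\pi$, and is not if $c>L^2/2\pi$.

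\section{Introduction}

Fix $T>0$ and a bounded domain $\Omega\subset\R^n$, $n\ge1$, of class $C^\infty$. Let $\omega\subset\Omega$ and $\Gamma\subset\p\Omega$ be nonempty and relatively open. We consider the internally controlled equation
\begin{equation}\label{int}
y_t-\Delta y=\chi_\omega u\ \text{ in }\Omega\times(0,T),\qquad y=0\ \text{ on }\p\Omega\times(0,T),\qquad y(0)=y_0,
\end{equation}
and the boundary controlled equation
\begin{equation}\label{bdy}
y_t-\Delta y=0\ \text{ in }\Omega\times(0,T),\qquad y=\chi_\Gamma u\ \text{ on }\p\Omega\times(0,T),\qquad y(0)=y_0.
\end{equation}
Put $H=L^2(\omega)$ for \eqref{int} and $H=L^2(\Gamma)$ for \eqref{bdy}. A control is either a function in $L^1(0,T;H)$ or an \emph{impulse train} $\sum_kv_k\delta_{t_k}$ with $t_k\in(0,T)$ and $\sum_k\|v_k\|_H<\infty$. The train is \emph{carried by} $E$ if all $t_k$ belong to $E$. The solution is written $y(t;u,y_0)$.

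G. Wang \cite{W} showed that \eqref{int} can be driven to zero by bounded controls acting only on a given set of times of positive measure. He deduced that time optimal controls are bang-bang, whatever the target. His theorems raise two questions. How many instants does a control really need? And which bang-bang controls are time optimal? We study the first question through the following property of an arbitrary set $E\subset(0,T)$.

\medskip
\noindent{\bf (R)} \emph{For every $y_0\in L^2(\Omega)$ and $u\in L^1(0,T;H)$ there is an impulse train $v$ carried by $E$ such that $y(T;v,y_0)=y(T;u,y_0)$.}
\medskip

Thus no reachable state is lost by acting only at times in $E$. Both equations are null controllable by $L^2$ controls, so (R) includes null controllability from $E$.

The relevant time variable turns out to be $\sigma=1/(T-t)$. Put $\Lambda(E)=\{1/(T-t):t\in E\}$. Call a set \emph{separated} if the distances between its points have a positive lower bound. Let $D(E)$ be the supremum of the numbers $d\ge0$ for which there are a separated set $\Lambda_0\subset\Lambda(E)$ and a constant $C_0$ with
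\begin{equation}\label{dens}
\#(\Lambda_0\cap I)\ge d\,|I|-C_0\quad\text{for all bounded intervals }I\subset(0,\infty).
\end{equation}
For example, the set of times $T-c/k$, $k>c/T$, has $D=c$. One has $D(E)>0$ exactly when $E$ contains a sequence $t_k\uparrow T$ with $t_{k+1}-t_k=O((T-t_k)^2)$. We obtain three groups of results.

\emph{Internal control.} If $\omega$ is smooth and $\overline\omega\subset\Omega$, then (R) holds if and only if $D(E)>0$. For arbitrary $\omega$, it holds when $D(E)$ is large enough.

\emph{Boundary control.} For every $\Gamma$, (R) holds when $D(E)$ is large enough, and fails when $D(E)$ is below a positive constant. If $\Gamma=\p\Omega$, and $\Omega$ has inradius $R_{\rm in}$ and circumradius $R_{\rm out}$, then
\[
D(E)>\frac{R_{\rm out}^2}{2\pi}\quad\Longrightarrow\quad{\rm (R)}\quad\Longrightarrow\quad D(E)>\frac{R_{\rm in}^2}{2\pi}.
\]
For a ball of radius $L$ this is a complete characterization, with the exact Nyquist rate $L^2/2\pi$.

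\emph{Scalar boundary control.} Take a rod of length $L$ controlled at one end, or the ball with radial data and controls. Impulses at the times $T-c/k$ can drive every initial state to zero if $c>L^2/2\pi$, and no nonzero initial state if $c<L^2/2\pi$. The control with values $\pm1$ that switches at these times is time optimal from rest if $c<L^2/2\pi$, and is never time optimal if $c>L^2/2\pi$. Section 4 proves this for more general sequences.

We do not determine the exact boundary rate for general domains. The statements on null controllability and time optimality leave the case $c=L^2/2\pi$ open.

The mechanism behind these results is that a bounded observation of a heat flow, read as a function of $\sigma$, is asymptotically band-limited. For the ball its bandwidth is $L^2/2$, and every frequency inside this band occurs.

Control from time sets of positive measure goes back to Mizel and Seidman \cite{MS} for the rod and to \cite{W} for \eqref{int}. Potentials, boundary controls and space-time sets were treated in \cite{PW,AEWZ,WZ}. One internal impulse gives approximate controllability \cite{PWX}. The closest result that we know is due to Burq and Moyano \cite[Theorem 4]{BM}: internal impulses at instants approaching $T$ geometrically give null controllability. A geometric sequence has $D=0$, so under our assumptions on $\omega$ it does not have (R), and on the boundary of a ball it does not even give null controllability. Reachable spaces without restriction on the times are studied in \cite{DE,HO,SW}. That a scalar bang-bang control with finitely many switches is determined by its moments is classical \cite{KS}. Our proofs use Beurling's sampling theory \cite{B,OU} and the transmutation of Ervedoza and Zuazua \cite{EZ}. Other borrowed ideas are credited where they occur.

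Section 2 proves the sufficient conditions for (R), and Section 3 the necessary ones. Section 4 treats scalar controls and time optimality.

\section{The property (R)}

Let $A=-\Delta$ with the Dirichlet condition, with eigenvalues $\lambda_j$ and orthonormal eigenfunctions $X_j$. Put $B\varphi=\varphi|_\omega$ for \eqref{int} and $B\varphi=-\p_\nu\varphi|_\Gamma$ for \eqref{bdy}. In both cases $\|B\varphi\|\le C\|A\varphi\|$. Write
\[
w(s)=\sum_jc_je^{-\lambda_js}X_j,\qquad f(s)=Bw(s)\qquad(\re s>0).
\]
We call $w$ \emph{finite} if the sum is finite, and \emph{tempered} if $|c_j|\le Me^{M\sqrt{\lambda_j}}$ for some $M$. We call $f$ its \emph{signal}. Spaces are complexified when necessary. The state $y(T)$ lies in the dual space $D(A)'$ and is determined by
\begin{equation}\label{dual}
\langle y(T),w(0)\rangle=\langle y_0,w(T)\rangle+\int_0^T\langle u(t),f(T-t)\rangle\,dt\quad\text{for all finite }w.
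\end{equation}
For an impulse train the integral is a sum. For integrable controls, $y$ is continuous with values in $D(A)'$.

Explicit rates will come from the inequality
\begin{equation}\label{wave}
\sum_j|c_j|^2\le C\int_{-\rho}^{\rho}\Big\|\sum_jc_j\cos(\tau\sqrt{\lambda_j})BX_j\Big\|^2d\tau\quad\text{for finite sums},
\end{equation}
which follows from observability of the wave equation in time $2\rho$. It holds for $\Gamma=\p\Omega$ and every $\rho>R_{\rm out}$ \cite[Chapter 3]{K}. For the rod it holds with $\rho=L$, by Parseval's identity.

\begin{theorem}\label{suff}
A set $E\subset(0,T)$ has the property {\rm (R)}, with $\sum\|v_k\|\le C\|u\|_{L^1(0,T;H)}$, in each of the following cases:

{\rm (a)} $D(E)>\kappa$, where $\kappa<\infty$ depends only on $\Omega$ and on $\omega$ or $\Gamma$;

{\rm (b)} \eqref{wave} holds and $D(E)>\rho^2/2\pi$;

{\rm (c)} the equation is \eqref{int}, $\omega$ is smooth, $\overline\omega\subset\Omega$, and $D(E)>0$.

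\noindent In each case there are a separated set $\Lambda_0\subset\Lambda(E)$ and a constant $C$ such that
\begin{equation}\label{samp}
\sup_{\sigma>0}\frac{\|f(1/\sigma)\|}{(1+h\sigma)^2}\le C\sup_{\sigma\in\Lambda_0}\frac{\|f(1/\sigma)\|}{(1+h\sigma)^2}
\quad\text{for all finite $w$ and all }h\in[0,T].
\end{equation}
\end{theorem}

We need four lemmas. We also use the known cost of fast controls: there is $K_0$ such that
\begin{equation}\label{fast}
\|w(\tau)\|\le Ce^{K_0/\tau}\|f\|_{L^2(0,\tau;H)}\qquad(0<\tau\le1,\ w(0)\in D(A)).
\end{equation}
For \eqref{int} see \cite{FZ}. The case \eqref{bdy} follows in the usual way by enlarging $\Omega$ across $\Gamma$.

For $a\ge0$ put $M_a(w)=\sup_{s>0}\min(s,1)^2e^{a/s}\|f(s)\|$. Call $K>0$ a \emph{growth constant} if, for every $a\ge0$ and every tempered $w$ with $M_a(w)<\infty$,
\begin{equation}\label{grow}
\|w(s)\|\le C_aM_a(w)\,e^{(K-a)/s}\qquad(0<s\le1),
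\end{equation}
with $C_a$ independent of $w$. Since $\|w(s)\|$ is nonincreasing, \eqref{grow} forces $w=0$ when $a>K$.

\begin{lemma}\label{Lgrow}
Growth constants exist. Under \eqref{wave}, every $K>\rho^2/4$ is one.
\end{lemma}

\begin{proof}
Applying \eqref{fast} on $(s/2,s)$ shows that $2K_0+1$ is a growth constant. In particular $\|f(s)\|\le CM_a(w)e^{-\lambda_1s}$ for $s\ge2$.

For the second assertion we use the transform of \cite{EZ},
\[
V(\zeta)=\int_0^\infty(\pi s)^{-1/2}e^{-\zeta^2/4s}f(s)\,ds .
\]
It is even and holomorphic on $\{\re\zeta^2>-4a\}$, and bounded by $CM_a(w)$ on compact subsets. Let $I=\R$ if $4a>\rho^2$, and $I=(\sqrt{\rho^2-4a},\infty)$ otherwise. The formula
\[
W(S)(\tau)=\tfrac12\big(V(S+i\tau)+V(S-i\tau)\big)
\]
defines a real analytic map $W:I\to L^2(-\rho,\rho;H)$. For large $S$ we may integrate term by term, which gives
\[
W(S)(\tau)=\sum_jz_j(S)\cos(\tau\sqrt{\lambda_j})BX_j,\qquad z_j(S)=c_j\lambda_j^{-1/2}e^{-S\sqrt{\lambda_j}}.
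\]
By \eqref{wave}, there is a bounded operator $\mathcal R:L^2(-\rho,\rho;H)\to\ell^2$ that recovers the coefficients of such a series. Thus $\mathcal RW(S)=(z_j(S))_j$ for large $S$. By analytic continuation of each coordinate, this holds on all of $I$.

If $4a>\rho^2$, then $W$ is even, so all $c_j$ vanish. Otherwise choose $S\in I$ with $S^2<4(K-a)$. Then
\[
\|w(s)\|\le CM_a(w)\sup_{\lambda>0}\lambda^{1/2}e^{S\sqrt\lambda-\lambda s}\le C'M_a(w)e^{(K-a)/s}.\qedhere
\]
\end{proof}

The next lemma expresses the band limitation.

\begin{lemma}\label{Lsec}
Let $K$ be a growth constant, $\beta>2K$, $0\le a\le K$ and $0\le h\le T$. For tempered $w$ put $F(\sigma)=(1+h\sigma)^{-2}e^{a\sigma}f(1/\sigma)$, and suppose $M=\sup_{\sigma>0}\|F(\sigma)\|<\infty$. Then
\[
\|F(\sigma)\|\le CMe^{\beta|\im\sigma|}\qquad(|\arg\sigma|\le\pi/4),
\]
with $C$ independent of $w$ and $h$.
\end{lemma}

\begin{proof}
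We have $M_a(w)\le(1+T)^2M$. For $\re s>0$ and a small fixed $\e$, \eqref{grow} gives
\[
\|f(s)\|\le C\|Aw(\re s)\|\le\frac{C}{\e\re s}\|w((1-\e)\re s)\|\le C'Me^{(\beta/2-a)/\re s}.
\]
For $s=1/\sigma$ we have $1/\re s\le\sqrt2|\sigma|$ in the sector, so $F$ has exponential type there. On the rays $\arg\sigma=\pm\pi/4$ we have $1/\re s=2|\im\sigma|=2\re\sigma$, so the asserted bound holds on these rays. Apply the Phragm\'en--Lindel\"of theorem to $e^{\pm i\beta\sigma}F(\sigma)$ in the two halves of the sector.
\end{proof}

\begin{lemma}\label{Ljen}
Let $\eta=d-\beta/\pi>0$ and $r\ge1$. Suppose that a scalar function $G$ is holomorphic near $|\zeta|\le r$, satisfies $|G(\zeta)|\le e^{\beta|\im\zeta|}$, and has at least $2dt-C_0$ zeros in $[-t,t]$ for each $t\le r$. Then $|G(0)|\le Ce^{-\eta r}$, where $C$ depends only on $d,\beta,C_0$.
\end{lemma}

\begin{proof}
Jensen's formula gives $\log|G(0)|\le2\beta r/\pi-\int_1^r(2d-C_0/t)\,dt$.
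\end{proof}

The last lemma is the reason why internal control needs no positive threshold. We write $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$.

\begin{lemma}\label{Llayer}
Let $\omega$ be smooth, $\overline\omega\subset\Omega$, and $M\ge1$. Let $\e>0$ be small. Suppose that $g$ is smooth and that $k=\e^2\Delta g$ satisfies
\[
\|e^{\sqrt A}k\|\le e^{M/\e},\qquad\|k\|_\omega+\|\e^2\Delta k\|_\omega\le M.
\]
Then $\|k\|_\omega^2\le C\gamma+C_\gamma\|g\|_\omega$ for every $\gamma\in(0,1)$. The constants do not depend on $\e$ or $g$, and $C$ does not depend on $\gamma$.
\end{lemma}

\begin{proof}
The function $\cosh(x_{n+1}\sqrt A)k$ is harmonic in $\Omega\times(-1,1)$. By the interior estimates for harmonic functions, $k$ extends holomorphically to a fixed complex neighbourhood of $\overline\omega$, with modulus at most $Ce^{M/\e}$.

Let $\phi$ be the distance to $\p\omega$, counted positively in $\omega$, and let $\omega'=\{0<\phi<\delta\}$ be a thin collar. Extend $N=\nabla\phi$ from the collar to a smooth compactly supported field. Put $Y_l=e_l-(e_l\cdot N)N$ for $1\le l\le n$. As in the proof of tangential Bernstein inequalities (see \cite{DP}), we move along curves that stay in $\omega$:
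\[
\Psi_\theta(x)=x+\theta Y_l(x)+\mu\theta^2N(x).
\]
Fix $\mu$ large, and then $\theta_0$ small. For real $|\theta|\le\theta_0$, the map $\Psi_\theta$ is a diffeomorphism with Jacobian at least $1/2$. By Taylor's formula $\phi\circ\Psi_\theta\ge\phi$ on $\omega'$, so it maps $\omega'$ into $\omega$.

Hence $\theta\mapsto k\circ\Psi_\theta\in L^2(\omega')$ is holomorphic for $|\theta|<\theta_0$, bounded by $Ce^{M/\e}$, and bounded by $2M$ for real $\theta$. By the two-constants theorem it is bounded by a constant for $|\theta|\le\e$. Cauchy's estimate gives
\[
\|D^2k(Y_l,Y_l)+2\mu N\cdot\nabla k\|_{\omega'}\le C\e^{-2}.
\]
Using two values of $\mu$, we get $\|D^2k(Y_l,Y_l)\|_{\omega'}\le C\e^{-2}$. In $\omega'$ we have $\Delta k=D^2k(N,N)+\sum_lD^2k(Y_l,Y_l)$, so also $\|D^2k(N,N)\|_{\omega'}\le C\e^{-2}$.

On each normal segment of $\omega'$ we now use the one-dimensional inequality
\[
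\e\sup|k|^2+\e^2\int|k'|^2\le C\int(|k|^2+\e^4|k''|^2).
\]
It yields $\|\e N\cdot\nabla k\|_{\omega'}\le C$ and $\int_{0<\phi<2\gamma\e}|k|^2\le C\gamma$. Let $\chi=\chi_0(\phi/\gamma\e)$, where $\chi_0$ is smooth and increases from $0$ to $1$ on $[1,2]$. Then
\[
\int_\omega\chi|k|^2=\int_\omega g\,\e^2\Delta(\chi\bar k)\le C_\gamma\|g\|_\omega.\qedhere
\]
\end{proof}

We prove \eqref{samp} by contradiction, following the point where a counterexample is largest. If that point stays bounded, we obtain a signal vanishing on the sampling set, and show that it is zero. If it tends to infinity, we obtain a band-limited function with too many zeros. The weight in \eqref{samp} is used to avoid an impulse at $T$ itself.

\begin{proof}[Proof of Theorem \ref{suff}]
Put $\kappa=2(2K_0+1)/\pi$. In cases (a) and (b), choose a growth constant $K$, a number $\beta>2K$, and a separated $\Lambda_0$ satisfying \eqref{dens} with $\eta=d-\beta/\pi>0$. In case (c), choose any growth constant $K$, any $\beta>2K$, and $\Lambda_0$ with $d>0$.

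Suppose that \eqref{samp} fails. Then there are finite $w_m$, numbers $h_m\in[0,T]$ and points $\sigma_m$ such that $F_m(\sigma)=(1+h_m\sigma)^{-2}f_m(1/\sigma)$ satisfies
\[
\sup_{\sigma>0}\|F_m\|=1,\qquad\|F_m(\sigma_m)\|\ge\tfrac12,\qquad\sup_{\Lambda_0}\|F_m\|\to0.
\]
By \eqref{grow}, $\|w_m(s)\|\le Ce^{K/s}$. Hence the coefficients of $w_m$ are bounded by $Ce^{C\sqrt{\lambda_j}}$, uniformly in $m$, and $\inf\sigma_m>0$. We pass to subsequences freely.

\emph{Step 1: $\sigma_m$ is bounded.} The coefficients converge to those of a tempered $w$, and $f_m\to f$ locally uniformly. Thus $f\ne0$, $M_0(w)<\infty$, and $f(1/\sigma)=0$ on $\Lambda_0$. In case (c) this is impossible, because $w(s)$ is analytic in $\Omega$.

In cases (a) and (b), suppose that $M_a(w)<\infty$ for some $a\le K$, and take $F$ as in Lemma \ref{Lsec} with $h=T$. Apply Lemma \ref{Ljen} to its scalar components on the disc with centre $\sigma\ge2$ and radius $\sigma/2$. This gives $\|F(\sigma)\|\le Ce^{-\eta\sigma/2}$, and so $M_{a+\eta/2}(w)<\infty$. After finitely many repetitions we reach $a>K$. Then $w=0$, a contradiction.

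\emph{Step 2: $\sigma_m\to\infty$, cases (a) and (b).} Choose unit vectors $e_m\in H$ such that $G_m(\zeta)=\langle F_m(\sigma_m+\zeta),e_m\rangle$ has $|G_m(0)|\ge1/2$. By Lemma \ref{Lsec}, $G_m$ converges locally uniformly to an entire function $G$ with $|G(\zeta)|\le Ce^{\beta|\im\zeta|}$ and $G(0)\ne0$. Since $\Lambda_0$ is separated, $G$ has at least $2dt-C_0$ zeros in every interval $[-t,t]$. Lemma \ref{Ljen} with $r\to\infty$ gives $G(0)=0$, a contradiction.

\emph{Step 3: $\sigma_m\to\infty$, case (c).} Choose $\sigma_m'\in\Lambda_0$ with $\sigma_m'-\sigma_m$ bounded. Put $\e_m=1/\sigma_m'$ and
\[
\varphi_m(\tau)=(1+h_m\sigma_m')^{-2}\,w_m(\e_m-\e_m^2\tau).
\]
For bounded complex $\tau$ we have $1/(\e_m-\e_m^2\tau)=\sigma_m'+\tau+o(1)$. By Lemma \ref{Lsec}, $\|\varphi_m(\tau)\|_\omega$ is therefore bounded on each compact set, for large $m$. Moreover $\|\varphi_m(0)\|_\omega\to0$, while $\|\varphi_m(\tau_m)\|_\omega\ge1/3$ for a bounded sequence $\tau_m$.

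For each $l$, the derivatives $\varphi_m^{(l)}(0)=(-\e_m^2\Delta)^l\varphi_m(0)$ are bounded in $L^2(\omega)$. They also satisfy
\[
\|e^{\sqrt A}\varphi_m^{(l)}(0)\|\le\|w_m(\e_m/2)\|\sup_{\lambda>0}(\e_m^2\lambda)^le^{\sqrt\lambda-\e_m\lambda/2}\le e^{C_l/\e_m}.
\]
By Lemma \ref{Llayer} and induction on $l$, they all tend to zero in $L^2(\omega)$. Taylor's series and Cauchy's estimates now give $\|\varphi_m(\tau_m)\|_\omega\to0$. This contradiction completes the proof of \eqref{samp}.

\emph{Step 4: the impulses.} Write $\Lambda_0=\{1/s_k\}$, so that $s_k\to0$. First let $u$ vanish for $t>T-h$, where $h>0$. For $s\ge h$ the weight $(1+h/s)^{-2}$ is at least $1/4$. Hence, for finite $w$,
\[
\Big|\int_0^T\langle u(t),f(T-t)\rangle dt\Big|\le4C\|u\|_{L^1}\sup_k\,(1+h/s_k)^{-2}\|f(s_k)\|.
\]
The sequence $(1+h/s_k)^{-2}f(s_k)$ belongs to $c_0(H)$, whose dual is $\ell^1(H)$. By the Hahn--Banach theorem there are $v_k\in H$ with $\sum\|v_k\|\le4C\|u\|_{L^1}$ such that the integral equals $\sum\langle v_k,f(s_k)\rangle$ for all finite $w$. By \eqref{dual}, the train $\sum v_k\delta_{T-s_k}$ replaces $u$. A general $u$ is a sum of such controls with disjoint supports, and $C$ does not depend on $h$. Adding the trains proves (R).
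\end{proof}

\section{The necessity of the density conditions}

\begin{theorem}\label{nec}
Suppose that $E\subset(0,T)$ has the property {\rm (R)}.

{\rm (a)} For \eqref{int}, with $\omega$ smooth and $\overline\omega\subset\Omega$, one has $D(E)>0$.

{\rm (b)} For \eqref{bdy}, if $\Omega$ contains an open ball of radius $R$ whose boundary meets $\Gamma$, one has $D(E)>R^2/2\pi$.
\end{theorem}

A ball as in (b) always exists. Together with Theorem \ref{suff}, we obtain the two characterizations.

\begin{corollary}
Let $E$ be any subset of $(0,T)$. For internal control on a smooth $\omega$ with $\overline\omega\subset\Omega$, {\rm (R)} holds if and only if $D(E)>0$. For control on the whole boundary of a ball of radius $L$, {\rm (R)} holds if and only if $D(E)>L^2/2\pi$.
\end{corollary}

Let $\mathcal B_\beta$ be the space of bounded functions on $\R$ with spectrum in $[-\beta,\beta]$. We use Beurling's theorem \cite{B,OU} in the following form.

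\begin{theorem}[Beurling]\label{beur}
Let $\Lambda\subset\R$. If $\sup_\R|G|\le C\sup_\Lambda|G|$ for all $G\in\mathcal B_\beta$, then there are a separated $\Lambda_0\subset\Lambda$, a number $d>\beta/\pi$ and a constant $C_0$ such that $\#(\Lambda_0\cap I)\ge d|I|-C_0$ for all bounded intervals $I\subset\R$.
\end{theorem}

We produce band-limited signals by superposing heat kernels whose sources are complex points. Kernels of this kind also occur in \cite{FZ,EZ}.

\begin{lemma}\label{Lsyn}
Let $O$ be a smooth bounded open set with outer normal $\nu$, containing an open ball of radius $R$ that touches $\p O$ at $x_0$. Let
\[
\Phi(\tau)=\int\widehat\Phi(\xi)e^{i\xi\tau}d\xi,\qquad\widehat\Phi\in C_c^\infty(\{0<|\xi|<R^2/2\}).
\]
Let $g\in C^\infty(\p O)$ be supported in a sufficiently small neighbourhood $\Sigma\subset\p O$ of $x_0$, and put $p(x)=\dist(x,\p O)+\dist(x,\Sigma)^2$. For each $\sigma_0\ge1$ there is a complex solution $v$ of $v_s=\Delta v$ in $\R^n\times(0,\infty)$ with the following properties, where $\sigma=1/s\ge1/(T+1)$. On bounded subsets of $\R^n\setminus O$, for $|\alpha|\le2$,
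\begin{equation}\label{vb}
|\p_x^\alpha v(x,s)|\le C\sigma_0^{-3/2}\sigma^{1/2+|\alpha|}(1+|\sigma-\sigma_0|)^{-3}e^{-c\sigma p(x)},
\end{equation}
with $C,c>0$ independent of $\sigma_0$. As $\sigma_0\to\infty$, uniformly in $\sigma$ and $x\in\p O$,
\begin{equation}\label{vf}
-2\p_\nu v(x,s)-\Phi(\sigma-\sigma_0)g(x)\to0.
\end{equation}
\end{lemma}

\begin{proof}
Define $\varrho=\varrho(\xi)$ by $\varrho^2=-4i\xi$ and $\re\varrho=\sqrt{2|\xi|}$. On the support of $\widehat\Phi$, $\re\varrho$ stays in a compact subinterval of $(0,R_1)$, for some $R_1<R$. The principal curvatures $\kappa_l$ of $\p O$ at $x_0$ are at most $1/R$. So, if $\Sigma$ is small, the ball of radius $R_1$ tangent from inside at any $z\in\Sigma$ lies in $O$. Put
\[
Q=|x-z|^2+2\varrho\,(x-z)\cdot\nu(z).
\]
For $x\notin O$ and $z\in\Sigma$ we have $|x-z|^2+2R_1(x-z)\cdot\nu(z)\ge0$. Considering the two signs of $(x-z)\cdot\nu(z)$, we find
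\begin{equation}\label{reQ}
\re Q\ge c\big(|x-z|^2+|(x-z)\cdot\nu(z)|\big)\ge c'p(x).
\end{equation}
Let $J(z,\xi)=\prod_{l=1}^{n-1}\big(4\pi/(1-\varrho\kappa_l(z))\big)^{1/2}$. Each $1-\varrho\kappa_l$ has positive real part, so $J$ is smooth and nonzero. Define
\[
v(x,s)=\sigma_0^{-3/2}\sigma^{n/2}\iint\frac{\widehat\Phi(\xi)g(z)}{\varrho J(z,\xi)}\,e^{i\xi(\sigma-\sigma_0)}e^{-\sigma Q/4}\,dS(z)\,d\xi.
\]
Up to a constant, $\sigma^{n/2}e^{i\xi\sigma-\sigma Q/4}$ is the heat kernel with source $z-\varrho\nu(z)$. Hence $v$ solves the heat equation.

Each $x$-derivative costs a factor $C\sigma$. Each $\xi$-derivative of $e^{-\sigma Q/4}$ produces a factor $O(\sigma|(x-z)\cdot\nu(z)|)$, which \eqref{reQ} absorbs. Integrating by parts three times in $\xi$, and using $\int e^{-c\sigma|x-z|^2}dS(z)\le C\sigma^{-(n-1)/2}$, we get \eqref{vb}.

Now let $x\in\p O$, and let $\theta$ denote principal coordinates of $z$ centred at $x$. Then $Q=\sum_l(1-\varrho\kappa_l(x))\theta_l^2+O(|\theta|^3)$. Rescale $\theta$ by $\sqrt\sigma$ and use \eqref{reQ} for domination. For continuous $\psi$ supported in $z\in\Sigma$, this gives
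\[
\sigma^{(n-1)/2}\int\psi(x,z,\xi)e^{-\sigma Q/4}dS(z)\to J(x,\xi)\psi(x,x,\xi)\qquad(\sigma\to\infty),
\]
uniformly in $x$ and $\xi$. The normal derivative of $Q$ in $x$ equals $2\varrho$ at $z=x$. Therefore \eqref{vf} holds uniformly for $|\sigma-\sigma_0|\le r$, for each $r$. For $|\sigma-\sigma_0|>r$ both terms in \eqref{vf} are $O(1/r)$, by \eqref{vb} and $\sigma\le\sigma_0(1+|\sigma-\sigma_0|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
Write $\Lambda=\Lambda(E)$. By (R) and \eqref{dual}, the signals of finite solutions with $\sup_{\sigma\in\Lambda}\|f(1/\sigma)\|\le1$ form a pointwise bounded family of functionals on $L^1(0,T;H)$. The uniform boundedness principle gives
\begin{equation}\label{obs}
\sup_{0<s<T}\|f(s)\|\le C\sup_{\sigma\in\Lambda}\|f(1/\sigma)\|.
\end{equation}
By density, this holds for all complex $w(0)\in D(A)$, and for all $w(0)\in L^2(\Omega)$ in the internal case.

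(a) If $D(E)=0$, then $\Lambda$ misses intervals $[\sigma_0-r,\sigma_0+r]\subset(0,\infty)$ with $r$ arbitrarily large. Apply Lemma \ref{Lsyn} with $O=\Omega\setminus\overline\omega$, $x_0\in\p\omega$, a small $R$, and $\Phi(0)g(x_0)\ne0$. By \eqref{vb},
\[
\|v(1/\sigma)\|_\omega\le C\sigma_0^{-3/2}(1+|\sigma-\sigma_0|)^{-3},\qquad|v|\le C\sigma_0^{-5/2}\ \text{ on }\p\Omega.
\]
At $s=1/\sigma_0$ we have $|\p_\nu v|\ge c$ on $\p\omega$ near $x_0$, and $|D^2v|\le C\sigma_0$ in $\omega$. Integrating over normal segments of length $c'/\sigma_0$ gives $\|v(1/\sigma_0)\|_\omega\ge c''\sigma_0^{-3/2}$.

Let $w(s)=e^{-sA}(v(\e)|_\Omega)$. By the maximum principle, $|w(s)-v(s+\e)|\le C\sigma_0^{-5/2}$ for $s\le T$. The map $s\mapsto v(s)\in L^2(\omega)$ is uniformly continuous on $(0,T+1]$, since it tends to zero at $0$. Applying \eqref{obs} and letting $\e\to0$, we obtain $c''\le C(r^{-3}+\sigma_0^{-1})$. This is false for large $r$.

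(b) Apply Lemma \ref{Lsyn} with $O=\Omega$, $\Sigma\subset\Gamma$ and $\|g\|_H=1$. For $x$ near $\p\Omega$, let $x^*$ be its reflection across $\p\Omega$ along the normal. Let $\chi$ be a cutoff supported in a thin collar and equal to $1$ near $\p\Omega$. The function
\[
\widetilde v(x,s)=v(x,s)-\chi(x)v(x^*,s)
\]
vanishes on $\p\Omega$, and $\p_\nu\widetilde v=2\p_\nu v$ there. The differential of the reflection is orthogonal up to $O(\dist(x,\p\Omega))$. Hence $(\p_s-\Delta)\widetilde v$ is supported in the collar and bounded by
\[
C\big(|v|+|\nabla v|+\dist(x,\p\Omega)|D^2v|\big)(x^*,s).
\]
By \eqref{vb}, its norm in $L^2(\Omega)$ is at most $C\sigma_0^{-1/2}$. Put $w(s)=e^{-sA}\widetilde v(\e)$. The trace theorem gives $\|Be^{-sA}\|\le Cs^{-7/8}$, so Duhamel's formula yields $\|f(s)-B\widetilde v(s+\e)\|\le C\sigma_0^{-1/2}$ for $s\le T$.

We insert this and \eqref{vf} into \eqref{obs}, and let $\e\to0$. For every sequence $\sigma_m\to\infty$ we obtain
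\begin{equation}\label{lim}
\sup_\R|\Phi|\le C\limsup_{m\to\infty}\ \sup_{\sigma\in\Lambda}|\Phi(\sigma-\sigma_m)|,
\end{equation}
with $C$ independent of $\Phi$.

Put $\beta=R^2/2$. The functions $\Phi$ of Lemma \ref{Lsyn} are uniformly dense in $\mathcal B_\beta\cap C_0(\R)$. To see this, dilate slightly, multiply by a slowly varying function with a smooth narrow spectrum, and cut a small neighbourhood of $0$ out of the spectrum. Thus \eqref{lim} holds on $\mathcal B_\beta\cap C_0(\R)$.

Suppose that $D(E)\le\beta/\pi$. By Theorem \ref{beur}, there are $G_m\in\mathcal B_\beta$ with $\sup|G_m|=1$ and $|G_m|\le1/m$ on $\Lambda\cup(-\infty,m]$. Choose $\sigma_m$ with $|G_m(\sigma_m)|\ge1/2$. Then $\sigma_m\to\infty$. Along a subsequence, $G_m(\sigma_m+\cdot)$ converges locally uniformly to some $G\in\mathcal B_\beta$ with $|G|\le1$ and $|G(0)|\ge1/2$. All finite limit points of sequences taken from the sets $\Lambda-\sigma_m$ lie in the real zero set $Z$ of $G$. So \eqref{lim} gives
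\[
\sup_\R|\Phi|\le C\sup_Z|\Phi|\qquad(\Phi\in\mathcal B_\beta\cap C_0(\R)).
\]
Testing with translates of one function shows that $Z$ meets every interval of some fixed length. Now take $\Phi(\tau)=G(\tau)\sum_{z\in Z'}(\tau-z)^{-1}$, where $Z'$ is a finite subset of $Z\cap(0,\infty)$. Bernstein's inequality gives $|\Phi|\le\beta$ on $Z$. But $|\Phi(0)|\ge\frac12\sum_{z\in Z'}1/z$, which can be made arbitrarily large. This is a contradiction.
\end{proof}

\section{A converse of the bang-bang principle for time optimal control}

In this section the \emph{scalar system} is \eqref{bdy} in one of two situations: the rod $\Omega=(0,L)$ with $\Gamma=\{0\}$, or the ball of radius $L$ in $\R^n$ with $\Gamma=\p\Omega$, radial states, and controls independent of $x$. For the ball we keep only the radial eigenfunctions, so that the numbers $L\sqrt{\lambda_k}$ are the positive zeros of the Bessel function $J_{n/2-1}$. In both situations the equation reads $y_k'+\lambda_ky_k=b_ku$, where
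\begin{equation}\label{spec}
\sqrt{\lambda_k}\sim\pi k/L,\qquad\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}\ge\gamma_0>0,\qquad|b_k|=\text{const}\cdot\sqrt{\lambda_k}>0.
\end{equation}
Every finite sum $\sum c_ke^{-\lambda_ks}$ is a signal, and Theorem \ref{suff}(b) applies whenever $D(E)>L^2/2\pi$.

Let $0=t_0<t_1\le t_2\le\cdots\le T$ with $t_k\to T$. A real control $u$ \emph{changes sign only at the $t_k$} if, after possibly replacing $u$ by $-u$, we have $(-1)^ku\ge0$ on $[t_k,t_{k+1})$ for all $k\ge0$. Our first result is analogous to the oscillation theorems for functions with a spectral gap \cite{EN}.

\begin{theorem}\label{osc}
In the scalar system, let $u$ be an integrable function or an impulse train that changes sign only at the $t_k$, where
\begin{equation}\label{slow}
\limsup_{k\to\infty}k(T-t_k)<\frac{L^2}{2\pi}.
\end{equation}
If $y_0\in D(A)'$ and $y(T;u,y_0)=0$, then $u=0$ and $y_0=0$.
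\end{theorem}

\begin{corollary}
Let $E=\{T-c/k:k\in\mathbb N,\ k>c/T\}$. Consider the rod, or the ball with general data and controls in $L^2(\p\Omega)$. If $c>L^2/2\pi$, impulse trains carried by $E$ can drive every $y_0\in L^2(\Omega)$ to zero at time $T$. If $c<L^2/2\pi$, they can do so for no $y_0\ne0$ in the rod, and for no $y_0$ with nonzero radial part in the ball.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{suff}. For the second, average over rotations in the case of the ball. A scalar train carried by $E$ changes sign only along a subsequence of $E$, completed by $t_k=T$ if it is finite. Apply Theorem \ref{osc}.
\end{proof}

For the scalar system and a target $y_1$, consider the time optimal control problem
\[
{\bf(P)}\qquad\inf\{t\ge0:\ y(t;v,y_0)=y_1,\ |v|\le1\text{ a.e.}\}.
\]

\begin{theorem}\label{conv}
Let $0=t_0<t_1<t_2<\cdots$ tend to $T$, and let $u=(-1)^k$ on $[t_k,t_{k+1})$. Let $y_0\in L^2(\Omega)$ be an initial state of the scalar system, and put $y_1=y(T;u,y_0)$.

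{\rm (a)} Suppose that \eqref{slow} holds and that $y(t;u,y_0)\ne y_0$ for $0<t\le T$. Then $T$ is the optimal time of {\rm (P)} and $u$ is its only optimal control. When $y_0=0$, the second assumption follows from the first.

{\rm (b)} Suppose that $D(\{t_k:k\ge1\})>L^2/2\pi$ and that the ratios $(t_{k+1}-t_k)/(t_k-t_{k-1})$ are bounded. Then a control with $|v|\le1$ reaches $y_1$ before time $T$.
\end{theorem}

To prove Theorem \ref{osc}, we test the control against an exponential sum that has the same sign, except on a short final interval where it stays bounded. We first build bounded sums with zeros at the points $c'/j$, and then move these zeros to the required positions.

\begin{lemma}\label{Lmuntz}
Let $q\ge1$ and $\widehat\Phi\in C_c^\infty(-L^2/2,L^2/2)$. In the supremum norm over $s>0$, the distance from $\Phi(1/s-\sigma_0)$ to $\operatorname{span}\{e^{-\lambda_ks}:k\ge q\}$ is $O(\sigma_0^{-2})$ as $\sigma_0\to\infty$.
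\end{lemma}

\begin{proof}
The distance from $e^{-\lambda s}$ to this span is at most $\Pi(\lambda)=\prod_{k\ge q}|\lambda-\lambda_k|/(\lambda+\lambda_k)$. This classical bound \cite{BE} holds because the Laplace transform of an annihilating measure of norm one is dominated by the Blaschke product of its zeros. All factors are at most $1$, so \eqref{spec} and Riemann sums give
\[
\limsup_{\lambda\to\infty}\lambda^{-1/2}\log\Pi(\lambda)\le\frac L\pi\int_0^\infty\log\frac{|1-x^2|}{1+x^2}\,dx=-L.
\]
Next, $e^{i\xi/s}=1+\int_0^\infty i\xi\,\mathcal J(i\xi\lambda)e^{-\lambda s}d\lambda$, where
\[
\mathcal J(z)=\sum_{k\ge0}\frac{z^k}{k!(k+1)!}=\frac2\pi\int_0^\pi e^{2\sqrt z\cos\theta}\sin^2\theta\,d\theta .
\]
For real $\xi$ we have $2|\re\sqrt{i\xi}|=\sqrt{2|\xi|}$. Hence there is $b<L$ such that $|\mathcal J(i\xi\lambda)|\le e^{b\sqrt\lambda}$ for all complex $\xi$ near the support of $\widehat\Phi$. Two integrations by parts in $\xi$ give
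\[
\Phi(1/s-\sigma_0)=\Phi(-\sigma_0)+\int_0^\infty\alpha(\lambda)e^{-\lambda s}d\lambda,\qquad|\alpha(\lambda)|\le C\sigma_0^{-2}e^{b\sqrt\lambda}.
\]
When $s$ is replaced by $s+\e$, the integral converges in the supremum norm. The distance is then at most $|\Phi(-\sigma_0)|+\int|\alpha|\Pi\,d\lambda\le C\sigma_0^{-2}$. Let $\e\to0$ and use uniform continuity.
\end{proof}

We recall some facts on Chebyshev systems \cite{KS,BE}. Fix $0<\mu_0<\cdots<\mu_l$. By Descartes' rule, a nonzero real sum $\sum c_ke^{-\mu_ks}$ has at most $l$ real zeros, counted with multiplicity. If it has $l$ zeros, its coefficients are nonzero and alternate in sign. So for each multiset $Z$ of $l$ real numbers there is exactly one such sum $P_Z$ with zeros $Z$ and $c_0=1$. It has the sign of $\prod_{z\in Z}(s-z)$.

\begin{lemma}\label{Lmove}
One has $0<P_Z(s)\le e^{-\mu_0s}$ for $s>\max Z$. If one zero is lowered from $z$ to $z'$, no coefficient increases in modulus, and $|P_Z(s)|$ does not increase for $s\le z'$.
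\end{lemma}

\begin{proof}
By Rolle's theorem, the derivative of $e^{\mu_0s}P_Z$ has all its $l-1$ possible zeros in $[\min Z,\max Z]$. So this function increases from $0$ to $1$ beyond $\max Z$.

Write $Z=Y\cup\{z\}$, $Z'=Y\cup\{z'\}$ and $\pi_Y(s)=\prod_{x\in Y}(s-x)$. The difference $P_{Z'}-P_Z$ involves only $l$ exponentials, so its zeros are exactly $Y$. The quotient $(P_{Z'}-P_Z)/\pi_Y$ is positive at $z$, hence everywhere. For $s\le z'$ this gives $P_Z/\pi_Y<P_{Z'}/\pi_Y\le0$. Finally, the $k$-th coefficient of the difference has sign $(-1)^{k-1}$, while those of $P_Z$ and $P_{Z'}$ have sign $(-1)^k$.
\end{proof}

\begin{lemma}\label{Ltest}
Assume \eqref{slow}, put $s_j=T-t_j$, and fix $S>s_1$ and integers $1\le p<q$. There is a constant $C_{p,q}$ such that, for arbitrarily small $s_*>0$, some sum $P(s)=e^{-\lambda_ps}+\sum_{k=q}^Nc_ke^{-\lambda_ks}$ satisfies:

{\rm (i)} $(-1)^jP\ge0$ on $(s_{j+1},s_j]\cap(s_*,T)$ for all $j\ge0$;

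{\rm (ii)} $|P|\le C_{p,q}$ on $[0,s_*]$;

{\rm (iii)} $|c_k|\le\exp(\lambda_kS+2\pi\sqrt{\lambda_k}/\gamma_0)$.
\end{lemma}

\begin{proof}
Choose $0<c<c'<L^2/2\pi$ and an integer $C_0\ge0$ with $\#\{j\ge1:s_j\ge s\}\le c/s+C_0$ for all $s>0$. Put $z_j=c'/j$.

\emph{Step 1: a bounded sum with prescribed zeros.} Since $\pi c'<L^2/2$, there is a real $\Phi$ as in Lemma \ref{Lmuntz} with $\Phi(0)=1$ and $\Phi(j/c')=0$ for all integers $j\ne0$. One may take $\sin(\pi c'\tau)/(\pi c'\tau)$ times a function with a smooth narrow spectrum. Choose real finite sums $f_j$, using only indices $k\ge q$, with
\[
|f_j(s)-\Phi(1/s-j/c')|\le Cj^{-2}\qquad(s>0).
\]
Fix $J$ with $z_J<T$ and $\sum_{j\ge J}Cj^{-2}\le1/2$. The matrices $(f_j(z_k))_{J\le k,j\le m}$ are within $1/2$ of the identity as operators on $\ell^\infty$. Hence any data of modulus at most $1$ at $z_J,\dots,z_m$ are interpolated, linearly, by a combination $g$ of the $f_j$ with $\sup_{s>0}|g|\le C_1$. The constant $C_1$ does not depend on $m$.

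Put $r=C_0+J$. Fix a set $\mathcal F$ of $r+1$ integers, all at least $\max(J,c'(r+1)/(c'-c))$. For $m\ge\max\mathcal F$, choose data supported on $\mathcal F$, with largest modulus $1$, so that $g$ vanishes to order $r$ at $T$. This is possible because there are $r$ linear conditions and $r+1$ unknowns. Then $g$ vanishes on the multiset
\[
Z_0=\{T\text{ repeated $r$ times}\}\cup\{z_j:J\le j\le m,\ j\notin\mathcal F\}.
\]
As $m$ varies, these functions $g$ form a normal family in a sector, by Lemma \ref{Lsec}. No limit is zero, because $\max_{j\in\mathcal F}|g(z_j)|=1$. Therefore $\max_{[T+1,T+2]}|g|\ge\gamma$, with $\gamma>0$ independent of $m$.

\emph{Step 2: a sum with only real zeros.} Let $s_*=z_{m+1}$, with $m$ so large that $s_*<S$. Use the exponents $\lambda_p,\lambda_q,\dots,\lambda_N$, with $N$ large enough to include those of $g$. Let $\mathcal V$ be the space of sums vanishing on $Z_0$, and let $l'$ be its dimension. A nonzero element of $\mathcal V$ has at most $l'-1$ further zeros. By Chebyshev's alternation theorem, some $Q\in\mathcal V$ has $|Q|\le1$ on $[0,s_*]$ and takes the values $\pm1$ alternately at $l'$ points of this interval.

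Each Lagrange function of $\mathcal V$ for these points has the maximal number of zeros. So the signs of these functions on $(T,\infty)$ alternate, and $|Q|$ is the sum of their moduli there. Hence $|g|\le C_1|Q|$ on $(T,\infty)$.

The function $Q$ has a set $Z_1$ of $l'-1$ zeros in $(0,s_*)$, so $Q=\alpha P_{Z_0\cup Z_1}$ for a constant $\alpha$. By Lemma \ref{Lmove}, $|\alpha|\ge\gamma/C_1$. Thus $|P_{Z_0\cup Z_1}|\le C_1/\gamma$ on $[0,s_*]$.

\emph{Step 3: moving the zeros.} For $s_*<s\le T$, the choice of $\mathcal F$ gives
\[
\#\{z\in Z_0:z\ge s\}\ge r+c'/s-J-\#(\mathcal F\cap[1,c'/s])\ge C_0+c/s.
\]
So at most $\#Z_0$ of the $s_j$, $j\ge1$, exceed $s_*$, and the $j$-th largest element of $Z_0$ is at least $\max(s_j,s_*)$. Lower it to $\max(s_j,s_*)$ for each $j$, and keep $Z_1$. The resulting sum $P$ satisfies (i), and it satisfies (ii) by Lemma \ref{Lmove}.

By the same lemma, its coefficients are dominated by those of the sum with all its zeros at $S$, which is a divided difference. With the first product taken over $q\le j\le N$, $j\ne k$, this gives
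\[
|c_k|\le e^{(\lambda_k-\lambda_p)S}\prod_j\frac{\lambda_j-\lambda_p}{|\lambda_j-\lambda_k|}\le e^{\lambda_kS}\prod_{j\ge1}\Big(1+\frac{\lambda_k}{\gamma_0^2j^2}\Big)^2.
\]
Here we used $|\lambda_j-\lambda_k|\ge\gamma_0^2(j-k)^2$. The product formula for $\sinh$ yields (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{osc}]
In the variable $s=T-t$, the control is a finite real measure $\mu$ on $(0,T)$. Since $y(T)=0$, \eqref{spec} gives
\[
\Big|\int e^{-\lambda_ks}d\mu\Big|\le C\lambda_ke^{-\lambda_kT}.
\]
Suppose that $\mu\ne0$. After discarding finitely many $t_k$ and possibly changing signs, we may assume that $\mu$ is nonnegative and nonzero on $(s_1,T)$, and that $(-1)^j\mu\ge0$ on $(s_{j+1},s_j]$. Choose $s_1<S<s'<s''<T$ with $m_0=\mu([s',s''])>0$.

Integrate the sum $P$ of Lemma \ref{Ltest} against $\mu$. By (i) and (ii),
\[
\int_{[s',s'']}P\,d\mu\le\int P\,d\mu+C_{p,q}\,|\mu|((0,s_*]).
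\]
By (iii), the terms with $k\ge q$ contribute to the two integrals at most a quantity $\e_q$ that is independent of $s_*$ and tends to zero as $q\to\infty$. Hence
\[
m_0e^{-\lambda_ps''}\le C\lambda_pe^{-\lambda_pT}+\e_q+C_{p,q}\,|\mu|((0,s_*]).
\]
Let $s_*\to0$ and then $q\to\infty$. The resulting inequality is false for large $p$. Thus $\mu=0$. Then $e^{-TA}y_0=0$, so $y_0=0$.
\end{proof}

Both parts of the next proof use the time shift employed in \cite{MS,W}.

\begin{proof}[Proof of Theorem \ref{conv}]
Write $y(t)=y(t;u,y_0)$.

(a) By assumption $y_1\ne y_0$. Suppose that $y(T-\delta;v,y_0)=y_1$, with $|v|\le1$ and $0\le\delta<T$. The control $u(t+\delta)-v(t)$ drives $y(\delta)-y_0$ to zero at time $T-\delta$. Wherever it is nonzero, it has the sign of $u(t+\delta)$. Theorem \ref{osc} on $(0,T-\delta)$ shows that it vanishes and that $y(\delta)=y_0$. Hence $\delta=0$ and $v=u$. If $y_0=0$, Theorem \ref{osc} applied to $u$ on $(0,t)$ shows that $y(t)\ne0$ for $0<t\le T$.

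(b) Put $\sigma_k=1/(T-t_k)$. The gaps $\sigma_{k+1}-\sigma_k$ are bounded, because the density is positive. The assumption on the ratios therefore gives $\sigma_{k+1}-\sigma_k\le C_1(\sigma_k-\sigma_{k-1})$ for some $C_1\ge1$.

Let $\sigma_k\ge3+2/T$ and $0<\eta<1$. We claim that each sign of $u(T-1/\sigma)$ occupies measure at least $\eta/2C_1$ in $[\sigma_k-\eta,\sigma_k+\eta]$. Indeed, one sign occupies at least half of $[\sigma_k,\sigma_k+\eta]$. Each of its intervals there, of length $\ell$ say, is immediately preceded by an interval of length $\ell/C_1$ with the other sign.

For a real finite $w$, put $F(\sigma)=(1+T\sigma)^{-2}f(1/\sigma)$ and $M=\sup_{\sigma>0}|F|$. Apply \eqref{samp} to the switching times with $\sigma_k\ge3+2/T$. It gives one of them with $|F(\sigma_k)|\ge cM$. By Lemma \ref{Lsec} and Cauchy's estimate, $|F'|\le CM$ on $[2,\infty)$. So for a fixed small $\eta$, the function $F$ has constant sign and modulus at least $cM/2$ on $[\sigma_k-\eta,\sigma_k+\eta]$. Using the claim, the relation $|ds|=\sigma^{-2}d\sigma$, and \eqref{grow}, we obtain
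\begin{equation}\label{one}
\int_0^{T/2}\big(|f(s)|-u(T-s)f(s)\big)ds\ge c'M\ge c''\|w(T/4)\|,
\end{equation}
with constants independent of $w$.

Let $0<\delta<T/2$. The states reached from $y_0$ at time $T-\delta$ with $|v|\le1$ form a bounded, closed, convex subset of $D(A)'$. If $y_1$ is not in this set, it is strictly separated from it by an element of $D(A)$. By density we may take this element to be $w(0)$ for a finite $w$. By \eqref{dual}, the separation reads
\[
\int_0^{T-\delta}\big(|f(s)|-u(T-s)f(s)\big)ds<\langle y(\delta)-y_0,w(T-\delta)\rangle .
\]
The integrand is nonnegative, and the right side is at most $C\|y(\delta)-y_0\|_{D(A)'}\|w(T/4)\|$. For small $\delta$ this contradicts \eqref{one}. Hence $y_1$ is reached at time $T-\delta$.
\end{proof}

\end{document}
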